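# How Many Examples Are Needed to Measure Adjacent Inputs With Different Labels

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Neighbour Input Variation (NIV) counts the adjacent inputs with different labels in a classification problem on the grid $\{1,\dots,n\}^k$. Grillo et al., who introduced it, observe that it can be measured only when the labeling rule is known. We determine how far this restriction can be lifted when only uniformly random examples are available. The task is to estimate the fraction of adjacent pairs with different labels, for an arbitrary two-label problem, with mean absolute error $\varepsilon$. For binary attributes and every fixed $0<\varepsilon\le 0.343$, we prove that $2^{(H(1/2-\varepsilon)/2+o(1))k}$ examples are necessary and sufficient, where $H$ is the binary entropy. For every $n$ and $1/k\le\varepsilon\le1/8$, the number is $n^{k/2}e^{-\Theta(\varepsilon^2k)}$, up to factors polynomial in $k$. For fixed $\varepsilon$, our estimator works on samples that almost never contain an adjacent pair. The sharp lower bound comes from a random decision tree in which a vanishing fraction of the labels is changed, so that its examples cannot be told apart from noise.

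**INDEX TERMS** Average sensitivity, classification, data complexity, decision trees, sample complexity.

## I. INTRODUCTION

A data complexity measure assigns a number to a classification problem in order to anticipate how hard it will be to learn. Most such measures are computed from the training set [2], [3]. Grillo et al. [1] proposed Neighbour Input Variation (NIV), the number of adjacent pairs of inputs with different labels divided by the size of the domain. They related it to random data, to classification error and to the width of threshold networks.

NIV is defined on the whole domain, and [1] concludes that it cannot be measured properly unless the rule that generates the labels is known. This confines the experiments of [1] to synthetic problems. It also raises a quantitative question: how much data can replace knowledge of the rule?

For binary attributes, NIV is half the average sensitivity of a Boolean function [4]. If the inputs can be chosen, it is estimated by querying random adjacent pairs. Linial, Mansour and Nisan [5] used this to distinguish shallow circuits from random functions. More economical query algorithms are known for the average sensitivity and noise sensitivity of monotone functions [6], [7]. A data set, however, does not come with queries.

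From random examples, some properties can be tested or estimated with less data than learning requires. This was shown for interval functions [8], [9] and for the accuracy of the best linear model [10]. Fourier concentration also distinguishes functions with few negations from random ones [11]. For the average sensitivity of an arbitrary function, we know of no earlier bounds beyond two birthday arguments. With $k$ binary attributes, counting the adjacent pairs in the sample needs about $2^{k/2}$ examples. A random function of $(1-2\varepsilon)k$ attributes shows that about $2^{(1/2-\varepsilon)k}$ examples are necessary for error $\varepsilon$. We show that neither exponent is the correct one.

Our contributions, for two labels and uniformly random examples, are the following:

- An estimator with error $\varepsilon\ge1/k$ that uses $O(k^2n^{k/2}e^{-2(1-1/n)\varepsilon^2k})$ examples (Theorem 1).
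- A lower bound of the same form, with 16 in place of 2, for every $n$ and $\varepsilon\le1/8$ (Theorem 3).
- For even $n$, a construction of problems with NIV well below that of random labels whose examples look like noise (Theorem 7).
- The exact exponent $H(1/2-\varepsilon)/2$ for $n=2$ and fixed $\varepsilon\le0.343$. For even $n\ge4$, the constant 2 above is optimal in the limit of large $n$ and small $\varepsilon$ (Theorem 8).

Section II defines the problem and gives the estimator. Section III derives lower bounds by comparison with random labels. Section IV constructs the hard decision trees and proves the main result. Section V discusses the bounds and the origin of the techniques, and Section VI lists what remains open.

## II. MEASURING NIV FROM LABELED EXAMPLES

Let $E=\{1,\dots,n\}$ with $n\ge2$, and put $A=E^k$, $N=n^k$ and $\theta=1-1/n$. Two inputs are adjacent if they differ by 1 in one coordinate and agree in the others. There are $k\theta N$ adjacent pairs. For $f:A\to\{-1,1\}$, let $p(f)$ be the fraction of these pairs whose labels differ. The NIV of $f$ is then
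$$\nu(f)=k\theta\,p(f).$$

Inner products and norms of functions are taken with respect to the uniform probability measure. We write $H(t)=-t\log_2t-(1-t)\log_2(1-t)$.

*Definition 1:* A sample of size $m$ from $f$ consists of pairs $(x_j,y_j)$, where $x_1,\dots,x_m$ are independent and uniform in $A$, and $y_j=f(x_j)$. Let $M_{n,k}(\varepsilon)$ be the least $m$ for which some estimator $\hat p$, possibly randomized, satisfies
$$\mathbb E\,|\hat p-p(f)|\le\varepsilon\quad\text{for every } f:A\to\{-1,1\}.$$

For example, the chessboard function $\chi(x)=(-1)^{x_1+\dots+x_k}$ has $p=1$, a constant has $p=0$, and random labels have $\mathbb E\,p=1/2$. The estimate $\hat p=1/2$ achieves error $1/2$ with no data, so we always take $\varepsilon<1/2$.

Let $W$ be the adjacency matrix of the grid and $R=W/(2k\theta)$. Then $R$ has operator norm at most 2, and
$$p(f)=\tfrac12\bigl(1-\langle f,Rf\rangle\bigr).\tag{1}$$
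Most eigenvalues of $R$ are close to zero. The following theorem estimates only the contribution of the others.

*Theorem 1:* For $1/k\le\varepsilon<1/2$,
$$M_{n,k}(\varepsilon)\le 41k^2\,n^{k/2}e^{-2\theta\varepsilon^2k},\qquad M_{2,k}(\varepsilon)\le 15k^2\,2^{kH(1/2-\varepsilon)/2}.\tag{2}$$

*Proof:* Put $\rho=2\varepsilon-2/k$. Let $R_\rho$ be obtained from $R$ by replacing each eigenvalue $t$ with $\operatorname{sign}(t)\max\{|t|-\rho,0\}$, and let $J$ be its rank. The operator norms of $R_\rho$ and $R-R_\rho$ are at most $2$ and $\rho$, respectively. Define
$$U=\frac{N}{m(m-1)}\sum_{j\ne l}y_jy_l\,R_\rho(x_j,x_l),\qquad \hat p=\frac{1-U}{2}.$$
Then $\mathbb E\,U=\langle f,R_\rho f\rangle$, which is within $\rho$ of $\langle f,Rf\rangle$.

The kernel $Nf(x)f(x')R_\rho(x,x')$ has second moment $\operatorname{tr}R_\rho^2\le4J$. Its conditional mean given $x$ has second moment $\|R_\rho f\|^2\le4$. Expanding the variance over pairs of pairs gives
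$$\operatorname{Var}U\le\frac{4\cdot4}{m}+\frac{2\cdot 4J}{m(m-1)}\le\frac{16}{m}+\frac{16J}{m^2}.$$
For $m=\lceil 8k^2+3k\sqrt J\,\rceil$, this is at most $4/k^2$. By (1), the error is at most $(\rho+2/k)/2=\varepsilon$.

It remains to bound $J$. A uniformly chosen eigenvalue of $W$ is a sum of $k$ independent copies of $\mu$, a uniformly chosen eigenvalue of the path on $n$ vertices. The law of $\mu$ is symmetric. Choosing the first directed edge and then the remaining directions shows that the path has at most $2(n-1)\binom{2r-1}{r-1}=(n-1)\binom{2r}{r}$ closed walks of length $2r$. Since $\theta^{r-1}r!\ge1$,
$$\mathbb E\,e^{s\mu}\le1+\theta\sum_{r\ge1}\frac{s^{2r}}{(r!)^2}\le e^{\theta s^2}.$$
Markov's inequality with $s=\rho$ gives
$$J\le2Ne^{-k\theta\rho^2}\le2e^4Ne^{-4\theta\varepsilon^2k}.$$
The first bound follows, because $\theta\le\ln n$ implies $n^{k/2}e^{-2\theta\varepsilon^2k}\ge1$.

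For $n=2$, the eigenvalues of $R$ are $1-2j/k$, with multiplicity $\binom kj$. With $\delta=1/2-\varepsilon$,
$$J\le2\sum_{j\le\delta k+1}\binom kj\le2(k+1)2^{kH(\delta)},$$
which gives the second bound. □

A sample contains at most $m^2k/N$ adjacent pairs on average. For fixed $\varepsilon$ and the sample sizes in (2), this is exponentially small in $k$. Thus NIV is measured without observing any of the pairs that it counts.

The same sample size gives error $2\varepsilon$ for any set of labels. In that case $1-p(f)=\sum_y\langle 1_y,R1_y\rangle$, where $1_y$ is the indicator of class $y$. We replace $y_jy_l$ by the indicator of $y_j=y_l$ and output $1-U$. The bias and variance bounds are unchanged, since $\sum_y\|1_y\|^2=1$.

## III. NIV AND RANDOM LABELS

Let $Q_0$ be the law of $m$ independent uniform inputs with independent uniform labels. For a random function $h$, let $Q_h$ be the law obtained by drawing $h$ and then a sample of size $m$ from it. We write $d_{TV}$ for total variation distance. The next theorem reduces lower bounds to hiding a low NIV in noise.

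*Theorem 2:* Let $h:A\to\{-1,1\}$ be a random function with $\mathbb E\,p(h)\le1/2-\alpha$. If $M_{n,k}(\varepsilon)\le m$, then
$$\varepsilon\ge\alpha-d_{TV}(Q_h,Q_0).$$

*Proof:* We have $p(\chi h)=1-p(h)$, so the expected values of $p(\chi h)$ and $p(h)$ differ by at least $2\alpha$. The map $(x,y)\mapsto(x,\chi(x)y)$ sends $Q_h$ to $Q_{\chi h}$ and preserves $Q_0$. Hence $d_{TV}(Q_h,Q_{\chi h})\le2d_{TV}(Q_h,Q_0)$.

We may assume that the estimator takes values in $[0,1]$. Its means under $Q_h$ and $Q_{\chi h}$ then differ by at most $2d_{TV}(Q_h,Q_0)$. Each mean is within $\varepsilon$ of the corresponding expected value of $p$. □

A Gaussian choice of $h$ already shows that Theorem 1 has the right form on every grid.

*Theorem 3:* For all $n\ge2$, $k\ge1$ and $0<\varepsilon\le1/8$,
$$M_{n,k}(\varepsilon)\ge\frac{\varepsilon}{8}\,n^{k/2}e^{-16\theta\varepsilon^2k}.$$

*Proof:* Let $W_1$ be the adjacency matrix of the path, $\beta=4\varepsilon$ and $\Sigma=(I+\beta W_1)^{\otimes k}$. This matrix is positive definite and has unit diagonal. Let $h$ be the sign of a centered Gaussian field with covariance $\Sigma$. Adjacent values of the field have correlation $\beta$, so
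$$\mathbb E\,p(h)=\frac{\arccos\beta}{\pi}\le\frac12-\frac{4\varepsilon}{\pi}.$$

Given the sample points, let $\Sigma_S$ be the covariance of the field at those points, and put $\Delta=\|\Sigma_S-I\|_F$. If $\Delta\le1/2$, the relative entropy of $\mathcal N(0,\Sigma_S)$ with respect to $\mathcal N(0,I)$ is at most $\Delta^2/2$. By Pinsker's inequality their distance is then at most $\Delta/2$. In every case it is at most $2\Delta$. Moreover,
$$\mathbb E\,\Delta^2\le \frac{m^2\operatorname{tr}\Sigma^2}{N^2}=\frac{m^2(1+2\theta\beta^2)^k}{N}.$$
Taking signs cannot increase the distance, so $d_{TV}(Q_h,Q_0)\le2mN^{-1/2}e^{16\theta\varepsilon^2k}$. Apply Theorem 2 with $m=M_{n,k}(\varepsilon)$ and use $4/\pi-1>1/4$. □

Taking signs loses a constant factor in the correlation, and hence in the exponent. The next section avoids this loss by starting from a function that already takes the values $\pm1$.

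## IV. NIV AND RANDOM DECISION TREES

In this section $n$ is even. Put $d=1$ if $n=2$, and $d=2$ otherwise. Fix a rational $\beta\in(0,1/d)$ and an integer $T\ge2$. We take $k=Tb$, where $b\to\infty$ through integers for which $\beta b$ is an integer.

Let $\pi_0$ be the partition of $E$ into singletons, and let
$$\pi_1=\{\{1,2\},\{3,4\},\dots,\{n-1,n\}\},\qquad \pi_2=\{\{2,3\},\{4,5\},\dots,\{n,1\}\}.$$
The partition $\pi_2$ is used only when $d=2$. The pairs of $\pi_1,\dots,\pi_d$ form a single edge or a cycle, whose adjacency matrix we call $Z$. The matrix $K=I+\beta Z$ has positive eigenvalues $\kappa_1,\dots,\kappa_n$ with sum $n$. Put
$$D(\beta)=\frac1n\sum_j\kappa_j\ln\kappa_j,\qquad\text{so that }0\le D(\beta)<\ln n.$$

*Definition 2:* Let $X=E^b$. A *block partition* of $X$ assigns each of $\pi_1,\dots,\pi_d$ to exactly $\beta b$ coordinates, and $\pi_0$ to the rest. Its cells are the products of the resulting parts. It has $L=n^b2^{-d\beta b}$ cells, all of the same size.

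The *random tree* $f_t:X^t\to\{-1,1\}$ is defined recursively. The function $f_0$ is a uniform sign. For $t\ge1$, choose a block partition uniformly, take an independent copy $f_{t-1}^C$ of $f_{t-1}$ for each cell $C$, and put
$$f_t=\sum_C1_C\otimes f_{t-1}^C.$$

For example, when $n=2$, each node reads $(1-\beta)b$ attributes chosen at random among the next $b$. Then $f_T$ is a decision tree of depth $(1-\beta)k$ with random labels on its leaves.

Two adjacent inputs reach the same leaf with probability $\beta$. Otherwise their labels are independent. Therefore
$$\mathbb E\,p(f_T)=\frac{1-\beta}{2}.\tag{3}$$

The covariance of this tree has a few very large eigenvalues. They carry a negligible share of the variance, but would dominate a second moment computation. To remove them, let $P$ be the orthogonal projection onto the eigenspaces of $K^{\otimes b}$ with eigenvalue at most $\exp(bD(\beta)+b^{2/3})$.

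*Theorem 4:* There is $c=c(n,\beta)>0$ such that the following holds with
$$\gamma^2=(b+1)^2e^{-cb^{1/3}},\qquad \lambda=(b+1)^2n^{-b}e^{bD(\beta)+b^{2/3}}.$$

1. For every block partition and every $u\in X$,
$$\sum_C(P1_C)(u)^2\le1,\qquad\sum_C\bigl((I-P)1_C\bigr)(u)^2\le\gamma^2.$$
2. If $Pw=w$, a uniformly random block partition satisfies $\mathbb E\sum_C\langle1_C,w\rangle^2\le\lambda\|w\|^2$.

*Proof:* Let $B=\sum_C1_C1_C^{\mathsf T}$, a positive semidefinite matrix with unit diagonal. Suppose first that the coordinates received their partitions independently, each of $\pi_1,\dots,\pi_d$ with probability $\beta$. The mean of $B$ would then be $K^{\otimes b}$. The counts of the partitions would equal their expectations with probability at least $(b+1)^{-2}$, because this is the most likely of at most $(b+1)^2$ outcomes [12, Ch. 11]. Conditioning on that event gives the uniform block partition. Thus, in the semidefinite order,
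$$\mathbb E B\preceq(b+1)^2K^{\otimes b}.\tag{4}$$
The expectation in item 2 is $n^{-2b}w^{\mathsf T}(\mathbb EB)w$, so item 2 follows from (4).

For item 1, the two sums are the diagonal entries at $u$ of $PBP$ and $(I-P)B(I-P)$. We claim that they depend neither on $u$ nor on the partition. Any block partition is carried to any other by a permutation of the coordinates. In each coordinate, the automorphisms of the graph $Z$ that preserve a given $\pi_j$ act transitively on $E$: they include the shift by 2 and a reflection that exchanges odd and even vertices. All these maps commute with $K^{\otimes b}$, and hence with $P$. This proves the claim.

Each sum therefore equals its average over $u$ and over the partition. The first is
$$n^{-b}\operatorname{tr}(P\,\mathbb EB)\le n^{-b}\operatorname{tr}\mathbb EB=1.$$
By (4), the second is at most $(b+1)^2n^{-b}\operatorname{tr}((I-P)K^{\otimes b})$. Let $j_1,\dots,j_b$ be independent indices with $\Pr(j_i=j)=\kappa_j/n$. Then
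$$n^{-b}\operatorname{tr}\bigl((I-P)K^{\otimes b}\bigr)=\Pr\Bigl(\sum_i\ln\kappa_{j_i}>bD(\beta)+b^{2/3}\Bigr).$$
The summands are bounded and have mean $D(\beta)$. Hoeffding's inequality bounds the probability by $e^{-cb^{1/3}}$. □

Put $F_t=P^{\otimes t}f_t$. The next theorem shows that the projection barely changes the tree at any input. This will allow us to turn $F_T$ back into labels.

*Theorem 5:* With probability $1-o(1)$, we have $\|f_T-F_T\|_\infty\le1/b$.

*Proof:* Condition on all the block partitions. Each value of $f_t-F_t$ is then a linear form in the independent signs on the leaves. Let $a_t$ be the largest Euclidean norm of its coefficient vector, over all inputs and all choices of partitions. We have $a_0=0$ and
$$f_t-F_t=\sum_C\bigl((I-P)1_C\bigr)\otimes f_{t-1}^C+\sum_C(P1_C)\otimes\bigl(f_{t-1}^C-F_{t-1}^C\bigr).$$
Different cells use disjoint sets of leaves, and each value of $f_{t-1}^C$ is a single sign. Item 1 of Theorem 4 and the triangle inequality give $a_t\le\gamma+a_{t-1}$, so $a_T\le T\gamma$.

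By Hoeffding's inequality and a union bound, the probability of failure is at most
$$2n^{Tb}\exp\Bigl(-\frac1{2b^2T^2\gamma^2}\Bigr)=o(1).\qquad\square$$

We now bound the correlation of the tree with a fixed function. Put
$$\Lambda=\max\{2\lambda,\,L^{-2}\}.$$
Notice that $n^{-b}\le\Lambda=o(1)$.

*Theorem 6:* Let $t\ge0$. If $g:X^t\to\mathbb R$ satisfies $P^{\otimes t}g=g$ and $\|g\|_\infty^2\le\Lambda^{1-t}$, then
$$\mathbb E\exp\langle f_t,g\rangle\le\exp\bigl(\Lambda^t\|g\|^2\bigr).$$

*Proof:* For $t=0$, this is $\cosh g\le e^{g^2}$. For $t\ge1$, fix the first block partition and define
$$g_C(v)=n^{-b}\sum_{u\in C}g(u,v),\qquad v\in X^{t-1}.$$
Then $\langle f_t,g\rangle=\sum_C\langle f_{t-1}^C,g_C\rangle$. Each $g_C$ is fixed by $P^{\otimes(t-1)}$ and satisfies
$$\|g_C\|_\infty^2\le L^{-2}\Lambda^{1-t}\le\Lambda^{2-t}.$$
By induction and independence of the subtrees, the conditional expectation of $\exp\langle f_t,g\rangle$ is at most $e^\xi$, where
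$$\xi=\Lambda^{t-1}\sum_C\|g_C\|^2\le\Lambda^{t-1}\cdot L\cdot L^{-2}\Lambda^{1-t}\le1.$$
This bound holds for every partition, so $e^\xi\le1+2\xi$.

Each function $g(\cdot,v)$ is fixed by $P$. Applying item 2 of Theorem 4 and averaging over $v$ gives $\mathbb E\,\xi\le\lambda\Lambda^{t-1}\|g\|^2$. Hence
$$\mathbb E\exp\langle f_t,g\rangle\le1+2\lambda\Lambda^{t-1}\|g\|^2\le\exp\bigl(\Lambda^t\|g\|^2\bigr).\qquad\square$$

These estimates produce the hard classification problem.

*Theorem 7:* Let $m=\lfloor\Lambda^{(1-T)/2}\rfloor$. There is a random function $h:A\to\{-1,1\}$ such that:

1. $h$ differs from $f_T$ on an expected fraction $o(1)$ of the inputs;
2. $\mathbb E\,p(h)=(1-\beta)/2+o(1)$;
3. for samples of size $m$, $d_{TV}(Q_h,Q_0)=o(1)$.

*Proof:* Let $\mathcal G$ be the event in Theorem 5. Put $G=F_T/(1+1/b)$ on $\mathcal G$, and $G=0$ otherwise. In both cases $|G|\le1$ and $P^{\otimes T}G=G$. Given $G$, choose the labels $h(x)$ independently with means $G(x)$.

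On $\mathcal G$ we have $\|G-f_T\|_\infty\le2/b$, which proves item 1. Changing a fraction $s$ of the labels changes $p$ by at most $2s/\theta\le4s$. Item 2 therefore follows from (3).

For item 3, let $Q$ be the law obtained by drawing $G$ and then $m$ independent examples, each with $x$ uniform and $\mathbb E[y\mid x]=G(x)$. The laws $Q$ and $Q_h$ agree when no input is repeated. Since $\Lambda\ge n^{-b}$,
$$d_{TV}(Q,Q_h)\le m^2/N\le n^{-b}.$$

The density of $Q$ with respect to $Q_0$ is $\ell=\mathbb E_G\prod_j(1+y_jG(x_j))$. If $G'$ is an independent copy of $G$, then
$$\mathbb E_{Q_0}\ell^2=\mathbb E\,(1+\langle G,G'\rangle)^m\le\mathbb E\exp\bigl(m\langle G,G'\rangle\bigr).\tag{5}$$
Fix $G'$ and put $g=mG'/(1+1/b)$. This function is fixed by $P^{\otimes T}$, and $\|g\|_\infty^2\le m^2\le\Lambda^{1-T}$. On $\mathcal G$,
$$m\langle G,G'\rangle=\langle F_T,g\rangle=\langle f_T,g\rangle.$$
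Outside $\mathcal G$, the exponent in (5) is zero. By Theorems 5 and 6,
$$\mathbb E_{Q_0}\ell^2\le\exp(\Lambda^Tm^2)+\Pr(\mathcal G^c)\le e^\Lambda+o(1)=1+o(1).$$
Finally, $d_{TV}(Q,Q_0)\le\frac12(\mathbb E_{Q_0}\ell^2-1)^{1/2}=o(1)$. □

We can now prove the main result. Here $n$ and $\varepsilon$ are fixed, and $k\to\infty$ through all integers.

*Theorem 8:*

1. For $0<\varepsilon<1/2$,
$$\min\Bigl\{\tfrac12H(\tfrac12-\varepsilon),\,1-2\varepsilon\Bigr\}-o(1)\le\frac{\log_2M_{2,k}(\varepsilon)}{k}\le\tfrac12H(\tfrac12-\varepsilon)+o(1).$$
In particular, for $0<\varepsilon\le0.343$,
$$M_{2,k}(\varepsilon)=2^{\left(\frac12H(1/2-\varepsilon)+o(1)\right)k}.\tag{6}$$
2. For even $n\ge4$ and $0<\varepsilon<1/4$,
$$n^{k/2}e^{-(2\varepsilon^2+16\varepsilon^4+o(1))k}\le M_{n,k}(\varepsilon)\le n^{k/2}e^{-(2(1-1/n)\varepsilon^2-o(1))k}.$$

*Proof:* The upper bounds come from Theorem 1. For the lower bounds, fix a rational $\beta$ with $2\varepsilon<\beta<1/d$, and fix $T$.

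Let $k'=Tb$ be the largest dimension at most $k$ for which $\beta b$ is an integer, so that $k-k'=O(1)$. Adding $k-k'$ irrelevant attributes multiplies $p$ by $k'/k$, and examples for the enlarged problem can be simulated. Thus $M_{n,k}(\varepsilon)\ge M_{n,k'}(\varepsilon k/k')$.

For large $k$, Theorems 2 and 7 show that the right side exceeds $\lfloor\Lambda^{(1-T)/2}\rfloor$. Substituting the definitions of $\lambda$ and $L$ gives
$$\liminf_{k\to\infty}\frac{\ln M_{n,k}(\varepsilon)}{k}\ge\Bigl(1-\frac1T\Bigr)\min\Bigl\{\frac{\ln n-D(\beta)}2,\ \ln n-d\beta\ln2\Bigr\}.\tag{7}$$
We now let $T\to\infty$ and $\beta\downarrow2\varepsilon$.

For $n=2$, the eigenvalues of $K$ are $1\pm\beta$. Hence $\ln2-D(\beta)=H(\frac{1-\beta}2)\ln2$, and (7) gives the lower bound in item 1. With $\delta=1/2-\varepsilon$, the two bounds agree when $H(\delta)\le4\delta$. The ratio $H(\delta)/\delta$ is decreasing, and $H(0.157)<0.628$. This proves (6).

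For $n\ge4$, the second term in the minimum is at least $\ln n-\ln2\ge\frac12\ln n$, so the first term is the minimum. The eigenvalues of $Z$ are symmetric about zero and lie in $[-2,2]$. Their mean square is 2, so their mean fourth power is at most 8. For $|t|<1$,
$$\frac{(1+t)\ln(1+t)+(1-t)\ln(1-t)}2=\sum_{j\ge1}\frac{t^{2j}}{2j(2j-1)}\le\frac{t^2}2+\frac{t^4}4.$$
It follows that $D(\beta)\le\beta^2+2\beta^4$, which gives item 2. □

## V. DISCUSSION

Table 1 compares Theorem 8 with the birthday arguments of the Introduction. The exponent in (6) is $1/2-\varepsilon^2/\ln2+O(\varepsilon^4)$. Tolerating a small error therefore saves an amount quadratic in $\varepsilon$, whereas the elementary lower bound left room for a linear saving.

**TABLE 1.** Exponents $e$ in the sample size $2^{(e+o(1))k}$, for binary attributes.

| Error $\varepsilon$ | Birthday lower bound | Theorem 8, lower | Theorem 8, upper | Counting adjacent pairs |
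|---|---|---|---|---|
| 0.05 | 0.450 | 0.496 | 0.496 | 0.500 |
| 0.10 | 0.400 | 0.485 | 0.485 | 0.500 |
| 0.20 | 0.300 | 0.441 | 0.441 | 0.500 |
| 0.30 | 0.200 | 0.361 | 0.361 | 0.500 |
| 0.40 | 0.100 | 0.200 | 0.234 | 0.500 |

Theorem 7 also bears on a question in [1], namely whether existing complexity measures are related to NIV. At the sample size of that theorem, every statistic of the sample has asymptotically the same law under $h$, under $\chi h$ and under random labels. This includes the fraction of points on the class boundary, which [1] identifies as the closest existing measure.

For instance, take binary attributes and fewer than $2^{0.36k}$ examples, with $k$ large. No such statistic distinguishes our problems with expected $p$ near $0.2$ from their chessboard complements, whose expected $p$ is near $0.8$. The difficulty does not come from an intricate decision boundary alone, since the first family is within $o(1)$ of decision trees of depth $0.4k$.

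Several ingredients of the proofs are classical. The estimator follows the use of pair statistics for quadratic functionals [13]; see also [10]. Inequality (5) is the second moment method for mixtures [14]. Random decision trees have been used for learning lower bounds in [15], and $P$ is a typical subspace projection in the sense of [16]. The new step is to combine them. Hiding a different partition at every node makes the covariance control the exponential moment (Theorem 6). Symmetry then allows its large eigenvalues to be removed while the function stays bounded (Theorems 4 and 5).

## VI. CONCLUSION

The requirement in [1] that the labeling rule be known can be replaced by a uniform sample somewhat smaller than the square root of the domain. For two labels, binary attributes and fixed error at most $0.343$, equation (6) gives the exact exponential rate, so no method can improve it. Theorems 1, 3 and 8 give bounds of the same form on larger grids.

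We have not settled the following questions:

- For $n=2$ and errors above approximately $0.343$, the two bounds in Theorem 8 differ.
- For $n\ge3$, the exact exponent is unknown. For odd $n$, the symmetry used in Theorem 4 is unavailable and our lower bound is that of Theorem 3.
- All results assume uniformly distributed inputs. An extension to other distributions would need a version of NIV weighted by the data.
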